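\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,mdframed}
\newcommand{\mech}{\textsc{Rollover}}
\newcommand{\proofee}{$Proo\varphi$}
\newcommand{\parhead}[1]{\par\smallskip\noindent\textbf{#1.}\ }
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bal}{\mathrm{Bal}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{\mech: A Sealed ZKP Market That Is Asymptotically Efficient
Against Small Far-Sighted Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A round of a zero-knowledge proof (ZKP) market may have a single prover, and
provers who stay for many rounds can collude or submit fake tasks. Wang et al.\
suggested that carrying demand over to later rounds might restore efficiency.
We show that it can, even when nobody is myopic.

Consider a market with $n$ epochs in which each epoch, and each coalition over
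its whole life, has at most $M$ units of tasks and capacity. Values and batch
costs are bounded but otherwise arbitrary, and any correlation and private
information are allowed. We give a posted-price mechanism that keeps a queue of
unproved tasks. In every Bayes--Nash equilibrium no fake task is submitted, and
both the expected deficit and the expected welfare loss against the
epoch-by-epoch optimum are $O(M\sqrt n\log^{3/2}n)$. This is a vanishing
fraction of the size bound $nM$. No voluntary mechanism that settles each epoch
when it ends can make both quantities $o(M\sqrt n)$.

The mechanism needs a fallback prover for leftover tasks. It also needs a sealed
market, which hides orders and the queue and releases proofs only at the close.
Against myopic coalitions no secrecy is needed, and honesty is a dominant
strategy.
\end{abstract}

\section{Introduction}

A ZKP market matches users who need proofs with provers who own the hardware to
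compute them. Wang, Zhou, Yaish, Zhang, Fisch and Livshits~\cite{proofee}
modeled one round of such a market and designed the auction \proofee, which is
budget-balanced and truthful in values and costs. They also identified what the
auction leaves open. A prover can gain by understating its capacity or by
submitting fake tasks, all provers together can act as a monopoly, and no
efficiency bound is known for general capacities. They suggested that the losses
might fade when unserved demand spills into later rounds, and asked for a
non-myopic analysis.

A round with few traders cannot be repaired by itself. With one user and one
prover, voluntary and budget-balanced trade is generally inefficient~\cite{ms},
and half of the optimal gains can be lost (Liu, Qin, Ren and Wang;
see~\cite[Remark~1.2]{bergemann}). Linking the rounds creates a second problem.
Prices must now respond to past trade, so far-sighted provers can steer them.
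Provers can also use prices to watch one another and to punish whoever sells too
much. In this way many small provers can behave like one large prover.

\parhead{This work}
We design a mechanism, \mech, whose efficiency depends on the share that a
coalition holds over the \emph{lifetime} of the market. Every single round may
be a monopoly. If no coalition and no epoch holds more than a share $\sigma$,
then in a sealed market every equilibrium loses
$O(\sqrt\sigma\log^{3/2}(1/\sigma))$ per unit of market size, and the deficit
obeys the same bound. The exponent $1/2$ is optimal among mechanisms that settle
each epoch when it ends. To our knowledge this is the first efficiency theorem
for a two-sided market that covers all equilibria of far-sighted coalitions
without assuming independence, stationarity or convex costs.

\subsection{ZKP Market Model}

The rounds are grouped into $n$ consecutive \emph{epochs}. The players are
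\emph{coalitions}, each of which may contain users, provers or both. A
\emph{unit} is one task, or the capacity to compute one proof in one round. The
market is \emph{$M$-small} if each epoch contains at most $M$ units and each
coalition owns at most $M$ units over all epochs together. The market then has
size at most $nM$, and the share above is $\sigma=1/n$.

A task is admitted or declined when it arrives, but it may be proved later, just
as a ZK-Rollup confirms a transaction before proving it. Values and per-proof
costs lie in $[0,1]$. A fallback prover finishes any leftover task at cost $1$.
The benchmark $\OPT$ is the welfare obtained by matching tasks and capacity
optimally within each epoch, with all values and costs known.

\subsection{The Core Mechanism: \mech}

The mechanism knows $M$ and the epochs, and nothing about the prior. Let $n=2^L$
with $L\ge14$, and put
\[
\eps=\sqrt{L/n},\qquad \rho=32\eps\le1,\qquad
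\pi_h=\frac1{h(h+1)}\quad(h\ge1).
\]
The weights $\pi_h$ sum to $1$. The fee $\gamma\in[0,1]$ is a parameter and may
be zero.

\begin{mdframed}[frametitle={Core Mechanism of \mech}]
Set $\theta_j=0$ for $j\le1$. In epoch $j=1,\dots,n$:
\begin{itemize}
\item The price is $p_j=\min\{1,\rho\exp(\theta_j)\}$.
\item In each round anybody may add tasks to the queue, paying $p_j+\gamma$ for
each. Then anybody may prove tasks from the queue, receiving $p_j$ for each
verified proof. If the queue is empty, dummy tasks are handed out.
\item Let $z_j$ be the number of tasks added minus the number of proofs
delivered in the epoch, truncated to $[-M,M]$. The mechanism draws and publishes
a \emph{tick} $X_j\in\{-1,0,1\}$ with
\[
\Pr[X_j=\pm1]=p_j\,\frac{2M\pm z_j}{4M},\qquad \Pr[X_j=0]=1-p_j .
\]
\item With $g_j=(\eps X_j+\eps^2)/p_j$, it sets
\[
\theta_{j+1}=\max\Big\{0,\ \sum_{h\ge1}\pi_h\theta_{j+1-h}+g_j\Big\}.
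\]
\end{itemize}
After epoch $n$ the operator pays the fallback prover to empty the queue.
\end{mdframed}

As in EIP-1559, excess demand moves the logarithm of the price. There are two
differences. Demand enters only through a random tick, and each new price starts
from a heavy-tailed average of all past log-prices.

Let $W$ be the welfare and $\Bal$ the operator's final balance, both net of the
fallback cost, and let
\[
R=M\sqrt n\,L^{3/2}.
\]
A market is \emph{sealed} if, until it closes, the mechanism reveals nothing
except the ticks and the prices (Definition~\ref{def:sealed}).

\begin{theorem}\label{thm:main}
In every sealed $M$-small market and every Bayes--Nash equilibrium of \mech, no
fake task is submitted (with probability one), and
\[
\E[W]\ge\E[\OPT]-10R-\gamma nM/2,\qquad \E[\Bal]\ge\gamma\,\E[W]-8R .
\]
\end{theorem}

With $\gamma=0$, both the loss and the deficit are $O(R)$. When the optimum is a
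constant fraction of the market size, a vanishing fee removes the expected
deficit altogether (Corollary~\ref{cor:bb}).

\begin{example}\label{ex:rotate}
Suppose that $n$ provers take turns over $T$ rounds, where $n$ divides $T$. Each
round has one new user and one unit of capacity. With honest bids \proofee{}
makes no trade here, however much demand accumulates, because it needs a second
prover to set the price. The market is $M$-small with $M=2T/n$. So with
$\gamma=0$, every equilibrium of sealed \mech{} loses at most $20L^{3/2}/\sqrt n$
per round in expectation. This holds for every $T$, even if the provers talk to
each other and know all future values and costs.
\end{example}

Call a mechanism \emph{prompt} if participation is voluntary and each epoch is
settled when it ends (Definition~\ref{def:prompt}). Both \proofee{} and \mech{}
are prompt.

\begin{theorem}\label{thm:lower}
For every $n$ and every even $M$ there is an $M$-small market in which every
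Bayes--Nash equilibrium of every prompt mechanism satisfies
\[
9\,\E[\OPT-W]-\E[\Bal]\ge M\sqrt n/96 .
\]
The mechanism may depend on the prior. Each coalition in this market is present
in only one epoch.
\end{theorem}

\subsection{Running \mech{} in an Open ZKP Market}

\parhead{Misreporting and Sybil attacks}
Provers report nothing and are paid on delivery. The mechanism sees only totals,
so splitting an order among identities changes nothing. A fake task does affect
the tick, but only in proportion to the current price. Its influence is
therefore worth at most half of what it costs (Proposition~\ref{prop:fake}).

\parhead{Collusion}
The main difficulty is tacit collusion between coalitions. Suppose that a
coalition secretly trades as a price taker. It can be punished only through the
prices of the epochs in which it trades. Different coalitions trade at different
times, so deterring all of them requires a price path that fluctuates. We
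measure this by the \emph{energy}
\begin{equation}\label{eq:energy}
\En=\sum_{1\le i<j\le n}\pi_{j-i}(p_i-p_j)^2 .
\end{equation}
Up to $O(R)$ and the fee, total utility falls short of $\E[\OPT]$ by at most
$\frac M{2\eps}\E[\En]$ (Proposition~\ref{prop:utility}). The long memory of the
price rule makes the operator \emph{earn} the same amount, up to $O(R)$
(Proposition~\ref{prop:budget}). Welfare is total utility plus the operator's
balance, so the two terms cancel.

\parhead{Restrictions}
Unlike \proofee, \mech{} does not balance its budget in every round. Its bounds
are additive and hold in expectation, and idle capacity counts toward $M$.
Sealing is a strong requirement: provers must not recognize the tasks they work
on, and users receive their proofs at the close. It is unnecessary for myopic
coalitions (Corollary~\ref{cor:myopic}). Our constants are meaningful only for
very large $n$.

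\section{Related Work}

\parhead{Mechanisms for ZKP markets}
Lazzaretti et al.~\cite{lazzaretti} design truthful double auctions for proofs
of different sizes. Gong et al.~\cite{gong}, Garimidi et al.~\cite{garimidi} and
Bahrani et al.~\cite{bahrani} study procurement by a single client or protocol.
These works do not bound the welfare of a two-sided market with far-sighted
coalitions.

\parhead{Pent-up demand}
The closest results are one-sided. Nisan~\cite{nisan} shows that a sequence of
myopic monopolists with no production cost, facing stationary demand that
accumulates, attains at least half of the optimal welfare. Babaioff and
Nisan~\cite{babaioffnisan} prove near-optimal welfare for EIP-1559 with patient
but myopic bidders, given some extra time and block space. We add private supply
and drop myopia, at the cost of the restrictions above.

\parhead{Double auctions}
Trade reduction~\cite{mcafee} and MUDA~\cite{muda} are truthful and approach
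efficiency when one auction has many non-colluding traders. For markets of any
size with independent additive types, Bergemann et al.~\cite{bergemann} obtain
half of the optimal gains with a mechanism that depends on the prior. Cripps and
Swinkels~\cite{cripps} and Feldman et al.~\cite{feldman} prove efficiency of
equilibria in large one-shot markets, under assumptions on the randomness of
types or of participation.

\parhead{Noisy monitoring}
Green~\cite{green} showed that noise can prevent collusion among many small
firms. Quantitative versions bound the influence of a player on a public
signal~\cite{flp,alnajjar}, or use differential privacy~\cite{pai} or the
variance of likelihood ratios~\cite{sugaya}. Lemma~\ref{lem:influence} belongs
to this line. These bounds become useful when each deviation has little effect
on what determines payoffs. In \mech{} one deviation can change the law of the
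ticks by a constant in total variation, and coalitions care about different
prices. We handle this by charging the possible punishments to the energy.

\parhead{Queues and market makers}
Pricing by queue length is standard when agents take prices as
given~\cite{neely,varma}. Bounding an operator's loss by a convex potential comes
from automated market making~\cite{abernethy}, which Frongillo and
Waggoner~\cite{frongillo} combine with privacy noise and fees. Price impact that
fades over time is studied in finance~\cite{gatheral}. The convexity step in
Lemma~\ref{lem:potential} is the positivity argument for monotone nonlinearities
of Zames and Falb~\cite{zames}, with the remainder term kept. The market in
Theorem~\ref{thm:lower} combines the information rents of~\cite{ms} with the
adverse selection of~\cite{glosten}.

\section{Model}

\subsection{ZKP Market}

\parhead{Roles}
There are finitely many coalitions and a trusted operator. Nature draws a state
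$\omega$ from an arbitrary distribution on a finite set. For each coalition $C$
and round $t$, the state says whether $C$ is \emph{present}. If so, it specifies
\begin{itemize}
\item a possibly empty list of real tasks, each with a value $f\in[0,1]$;
\item a capacity $s_{Ct}\ge0$ and a nondecreasing cost $c_{Ct}(k)\in[0,k]$ of
computing $k\in\{0,\dots,s_{Ct}\}$ proofs;
\item a private signal, which reveals these tasks and costs to $C$ and may
reveal anything else about $\omega$.
\end{itemize}
Costs need not be convex, so setup costs and batch discounts are allowed.
Capacity that is not used in its round is lost, and so is a task that is not
admitted in its round. Every admitted task must be proved in that round or a
later one, or else by the fallback prover at cost $1$.

Let $\nu_{Cj}M$ be the number of real tasks plus the total capacity of $C$ in
epoch $j$. The market is \emph{$M$-small} if in every state
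\begin{equation}\label{eq:small}
\sum_C\nu_{Cj}\le1\ \text{ for all }j,\qquad
\sum_j\nu_{Cj}\le1\ \text{ for all }C .
\end{equation}

\parhead{Utilities}
The utility $u_C$ is the value of the admitted real tasks of $C$, minus its
proving costs, plus its net receipts. It is summed over all rounds without
discounting. The balance $\Bal$ is the operator's net receipts minus the fallback
cost. The welfare $W$ is the value of all admitted real tasks minus all proving
costs, including those of dummy tasks, fake tasks and the fallback. Hence
\begin{equation}\label{eq:account}
W=\sum_Cu_C+\Bal .
\end{equation}

\subsection{Threat Model}

A coalition pools its information and maximizes its expected joint utility. In
any round in which it is present, it may use any number of identities, withhold
tasks or capacity, and submit \emph{fake} tasks of value zero. It may also
exchange unverifiable messages with other coalitions. Parties who make side
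payments to each other count as one coalition.

We consider all Bayes--Nash equilibria in mixed strategies, with no refinement.
So that equilibria exist, the message space is finite and there is a finite cap
on the number of fake tasks. No bound depends on either.

\begin{definition}[Sealed market]\label{def:sealed}
A market running \mech{} is sealed if, until the last epoch ends, a coalition
observes only its signals, its messages, its own actions and payments, and the
ticks and prices. In particular it learns nothing about the queue from the tasks
that it proves, and it does not learn when its own tasks are proved.
\end{definition}

\subsection{Desiderata}

\parhead{Efficiency}
We want $\E[\OPT-W]$ to be small relative to $nM$.

\begin{definition}[Benchmark]\label{def:opt}
A plan selects real tasks and numbers of proofs $k_{Ct}\le s_{Ct}$ so that each
epoch has as many selected tasks as proofs. $\OPT$ is the largest total value
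minus total cost of a plan.
\end{definition}

$\OPT$ is at least the sum of the optimal welfare of the separate rounds.
Appendix~\ref{app:offline} compares it with the best schedule in hindsight.

\parhead{Budget balance}
We want the expected deficit $-\E[\Bal]$ to be small relative to $nM$, and
nonpositive if possible.

\parhead{Prompt settlement}
The lower bound applies to the following class of mechanisms, which may use any
messages and may queue tasks.

\begin{definition}[Prompt mechanism]\label{def:prompt}
A mechanism is prompt if a coalition that abstains gets utility zero, and the
payments of each epoch involve only coalitions present in it and are final when
it ends.
\end{definition}

\section{Core Mechanism of \mech}

\parhead{Incentive compatibility}
A coalition trades \emph{honestly} if, in each round of epoch $j$, it submits
exactly its real tasks of value at least $p_j+\gamma$ and delivers a number $k$
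of proofs that maximizes $p_jk-c_{Ct}(k)$. A coalition is \emph{myopic} if it is
present in only one epoch.

\begin{proposition}\label{prop:dsic}
Honest trading is a dominant strategy for every myopic coalition, whether or not
the market is sealed.
\end{proposition}

\begin{proof}
The price of its epoch is fixed before the coalition first acts, and no order is
rationed. Its utility is a sum of one term for each submitted task and one for
each round of production. Honest trading maximizes this sum. \qed
\end{proof}

For later use, fix an optimal plan in each state. Let $q_{Cj}$ be the number of
proofs minus the number of tasks that the plan assigns to $C$ in epoch $j$. Let
$v_C$ be the value of its selected tasks, minus $\gamma$ for each of them, minus
its costs in the plan. Honest trading is at least as good as following the plan
at the same prices. So along every price path it gives $C$ at least
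\begin{equation}\label{eq:honest}
v_C+\sum_jq_{Cj}\,p_j .
\end{equation}
The plan selects at most $M/2$ tasks per epoch, and therefore
\begin{equation}\label{eq:plan}
\sum_Cv_C\ge\OPT-\gamma nM/2,\qquad \sum_Cq_{Cj}=0,\qquad
|q_{Cj}|\le\nu_{Cj}M .
\end{equation}

\parhead{Budget balance}
The next lemma is a deterministic property of the price rule, proved in
Appendix~\ref{app:potential}. Write $H_n=\sum_{h=1}^n1/h$.

\begin{lemma}\label{lem:potential}
For every sequence of ticks and every $a\in\{1,\dots,n+1\}$,
\[
\sum_{j=1}^np_jg_j-\sum_{j=a}^ng_j\ \ge\ \frac{\En}4-H_n\ln\frac1\rho
-\sum_{j=1}^n\Big(4p_jg_j^2+\frac{\rho\eps|X_j|}{p_j}\Big).
\]
\end{lemma}

\begin{proposition}\label{prop:budget}
In an $M$-small market, under any strategies that submit no fake tasks,
\[
\E[\Bal]\ \ge\ \gamma\,\E[A]+\frac M{2\eps}\,\E[\En]-8R,
\]
where $A$ is the number of admitted tasks.
\end{proposition}

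\begin{proof}
Without fake tasks the truncation of $z_j$ is inactive. The final queue length
is the largest excess of tasks over proofs in a final segment of rounds,
possibly empty. Such a segment consists of part of one epoch, which has at most
$M$ tasks, followed by whole epochs. Hence
\begin{equation}\label{eq:bal}
\Bal\ \ge\ \gamma A-M+\min_{1\le a\le n+1}
\Big(\sum_{j=1}^np_jz_j-\sum_{j=a}^nz_j\Big).
\end{equation}

Let $\E_j$ denote expectation given $\omega$ and everything that happens before
$X_j$ is drawn. Then $\E_j[X_j]=p_jz_j/(2M)$ and $\E_j[X_j^2]=\E_j|X_j|=p_j$.
Define
\[
\xi_j=\frac{\eps z_j}{2M}-\frac{\eps X_j}{p_j},\qquad
\zeta_j=\xi_j-\frac{\eps^2}{p_j},\qquad\text{so that}\qquad
\frac{\eps z_j}{2M}=g_j+\zeta_j .
\]
We have $\E_j[\xi_j]=0$ and $\E_j[\xi_j^2]\le\eps^2/p_j$. Also $|\xi_j|\le1$,
because $p_j\ge32\eps$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, it follows that
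$\E_j\exp(\zeta_j)\le1$. Thus $\E\exp(\sum_{j\ge a}\zeta_j)\le1$ for each $a$,
and Jensen's inequality gives
\[
\E\Big[\max_a\sum_{j\ge a}\zeta_j\Big]\le\ln(n+1).
\]
Moreover
\[
\E_j[p_j\zeta_j]=-\eps^2,\qquad
\E_j[p_jg_j^2]\le2\eps^2+\frac{2\eps^4}{p_j}\le3\eps^2,\qquad
\E_j\Big[\frac{\rho\eps|X_j|}{p_j}\Big]=32\eps^2 .
\]
Substitute $z_j=\frac{2M}\eps(g_j+\zeta_j)$ in \eqref{eq:bal} and apply
Lemma~\ref{lem:potential}. This gives
\[
\E[\Bal]\ge\gamma\E[A]-M+\frac{2M}\eps
\Big(\frac{\E[\En]}4-45n\eps^2-H_n\ln\frac1\rho-\ln(n+1)\Big).
\]
For $L\ge14$ we have $H_n\le0.8L$, $\ln(1/\rho)\le0.35L$ and
$\ln(n+1)\le0.1L^2$. So the last two terms together cost at most
$ML^2/\eps=R$. Finally, $90Mn\eps+M=90R/L+M\le7R$. \qed
\end{proof}

\begin{corollary}\label{cor:myopic}
If all coalitions are myopic, Theorem~\ref{thm:main} holds without sealing.
\end{corollary}

\begin{proof}
By the proof of Proposition~\ref{prop:dsic}, a coalition's utility is at most its
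honest utility minus $\rho$ for each fake task. So in equilibrium there are no
fake tasks, and each coalition gets its honest utility in expectation. By
\eqref{eq:honest} and \eqref{eq:plan}, the honest utilities sum to at least
$\OPT-\gamma nM/2$. Now use \eqref{eq:account}, Proposition~\ref{prop:budget} and
$A\ge W$. \qed
\end{proof}

\section{\mech{} in an Open ZKP Market}

We now allow far-sighted coalitions. Fix a sealed $M$-small market and an
equilibrium. Let $\Omega$ consist of the state $\omega$ and the pure strategies
drawn by all coalitions. Given $\Omega$, only the ticks are random. The price and
all actions in epoch $j$ are then functions of $X_1,\dots,X_{j-1}$.

Both deviations that we use are \emph{covert}. The deviator simulates its
equilibrium strategy as if the prescribed orders had been placed, and sends the
messages that this strategy prescribes, but it places different orders. Because
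the market is sealed, the other coalitions' actions remain the same functions of
$\Omega$ and the ticks. Their behavior is affected only through the law of the
ticks. The set of tick sequences with positive probability does not depend on
the orders, so the simulation is always well defined.

\subsection{User Sybil Proofness}

\begin{proposition}\label{prop:fake}
In equilibrium, with probability one, no fake task is submitted.
\end{proposition}

\begin{proof}
Let $\phi_j$ be the number of fake tasks that $C$ submits in epoch $j$, and let
$F=\E[\sum_jp_j\phi_j]$. Let $r$ be the utility of $C$ before it pays for fake
tasks, so that $\E[u_C]\le\E[r]-F$. A real task contributes to $r$ an amount in
$[-1-\gamma,1-\gamma]$. Production in round $t$ contributes an amount in
$[-s_{Ct},s_{Ct}]$. So given $\Omega$, the function $r$ of the ticks ranges over
an interval of length at most $2M$.

Suppose that $C$ covertly drops its fake tasks and changes nothing else. Its
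utility is then the same function $r$. After identical earlier ticks, the two
laws of $X_j$ differ in total variation by at most $p_j\phi_j/(4M)$. Coupling the
ticks epoch by epoch, the two sequences differ with probability at most
$F/(4M)$. The deviation therefore yields at least $\E[r]-F/2$. It is not
profitable, so $F=0$. Since $p_j\ge\rho>0$, the claim follows. \qed
\end{proof}

\subsection{Withholding and Collusion}

From now on, the deviation of $C$ is to trade honestly and covertly. Fix an
$\Omega$ of positive probability. Let $z_j$ be the net demand in equilibrium and
$z_j^C$ the net demand under the deviation, after the same earlier ticks. By
Proposition~\ref{prop:fake} neither involves fake tasks. So both lie in $[-M,M]$,
and $|z_j^C-z_j|\le\nu_{Cj}M$. The law of the ticks under the deviation has
density $\Lambda_C=\Lambda_{C,n}$ with respect to the equilibrium law, where
\[
\Lambda_{C,j}=\prod_{i\le j}\ell_{Ci},\qquad
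\ell_{Ci}=\frac{2M+X_iz_i^C}{2M+X_iz_i},\qquad |\ell_{Ci}-1|\le\nu_{Ci}.
\]
All expectations below are taken under the equilibrium law. The next lemma says
that the densities of different coalitions are nearly uncorrelated. No single
statistic can detect the deviations of many coalitions.

\begin{lemma}\label{lem:influence}
For any real numbers $\alpha_C$ determined by $\Omega$,
\[
\E\Big[\Big(\sum_C\alpha_C(\Lambda_C-1)\Big)^2\ \Big|\ \Omega\Big]
\le3\sum_C\alpha_C^2 .
\]
\end{lemma}

\begin{proof}
Condition on $\Omega$ throughout. Given the earlier ticks, $\ell_{Cj}$ has mean
$1$ and second moment at most $1+\nu_{Cj}^2$. So $\Lambda_{C,j}$ is a martingale
in $j$, and by \eqref{eq:small},
$\E[\Lambda_{C,j}^2]\le\exp(\sum_i\nu_{Ci}^2)\le3$. Martingale increments are
orthogonal, so the left side equals
\[
\sum_j\E\Big[\Big(\sum_C\alpha_C\Lambda_{C,j-1}(\ell_{Cj}-1)\Big)^2\Big]
\le\sum_j\Big(\sum_C\nu_{Cj}\Big)
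\Big(\sum_C\nu_{Cj}\,\alpha_C^2\,\E[\Lambda_{C,j-1}^2]\Big),
\]
where we used Cauchy--Schwarz. The two parts of \eqref{eq:small} bound the right
side by $3\sum_C\alpha_C^2$. \qed
\end{proof}

\begin{proposition}\label{prop:utility}
In equilibrium,
\[
\sum_C\E[u_C]\ \ge\ \E[\OPT]-\gamma nM/2-\frac M{2\eps}\,\E[\En]-2R .
\]
\end{proposition}

\begin{proof}
The deviation is not profitable, so \eqref{eq:honest} gives
\[
\E[u_C]\ge\E\Big[v_C+\Lambda_C\sum_jq_{Cj}p_j\Big].
\]
Put $Y_j=\sum_Cq_{Cj}(\Lambda_C-1)$. Summing over $C$ and using \eqref{eq:plan},
\begin{equation}\label{eq:sum}
\sum_C\E[u_C]\ \ge\ \E[\OPT]-\gamma nM/2+\E\Big[\sum_jp_jY_j\Big].
\end{equation}

We split the last sum by time scale. For an interval $J$ of epochs, let
$Y_J=\sum_{j\in J}Y_j$ and let $\bar p_J$ be the average price in $J$. Halve the
interval $[n]=\{1,\dots,n\}$ recursively. Let $\mathcal P$ be the set of pairs
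$(J,J')$ that arise as the left and right half of one interval. The average price
in $J$ exceeds the average in $J\cup J'$ by $(\bar p_J-\bar p_{J'})/2$, and the
average in $J'$ falls short of it by the same amount. Telescoping gives
\begin{equation}\label{eq:haar}
\sum_jp_jY_j=\bar p_{[n]}Y_{[n]}
+\frac12\sum_{(J,J')\in\mathcal P}(\bar p_J-\bar p_{J'})(Y_J-Y_{J'}).
\end{equation}

\emph{The price factors.} If $i\in J$ and $j\in J'$, then $j-i\le2|J|-1$, so
$\pi_{j-i}\ge1/(4|J|^2)$. Each pair $i<j$ is separated by exactly one element of
$\mathcal P$. By convexity,
\begin{equation}\label{eq:prices}
\sum_{\mathcal P}(\bar p_J-\bar p_{J'})^2
\le\sum_{\mathcal P}\frac1{|J|^2}\sum_{i\in J,\,j\in J'}(p_i-p_j)^2\le4\En .
\end{equation}

\emph{The influence factors.} We have
$Y_J-Y_{J'}=\sum_C\alpha_C(\Lambda_C-1)$ with
$\alpha_C=\sum_{j\in J}q_{Cj}-\sum_{j\in J'}q_{Cj}$. By \eqref{eq:small} and
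\eqref{eq:plan}, $|\alpha_C|\le M$ and $\sum_C|\alpha_C|\le2|J|M$. So
Lemma~\ref{lem:influence} gives $\E[(Y_J-Y_{J'})^2]\le3M^2\cdot2|J|$. On each of
the $L$ levels of the halving, the lengths $2|J|$ sum to $n$. Hence
\[
S=\sum_{\mathcal P}(Y_J-Y_{J'})^2\qquad\text{satisfies}\qquad
\E[S]\le3M^2nL .
\]
In the same way $\E[Y_{[n]}^2]\le3M^2n$.

By \eqref{eq:haar}, \eqref{eq:prices} and Cauchy--Schwarz,
\[
\Big|\sum_jp_jY_j\Big|\le|Y_{[n]}|+\sqrt{\En S}
\le|Y_{[n]}|+\frac M{2\eps}\En+\frac\eps{2M}S .
\]
The first and last terms have total expectation at most
$M\sqrt{3n}+\frac32R\le2R$. Substituting in \eqref{eq:sum} completes the proof.
\qed
\end{proof}

\subsection{Efficiency and Budget Balance}

\begin{proof}[of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:fake} there are no fake tasks, so
Proposition~\ref{prop:budget} applies. Since $A\ge W$ and $\En\ge0$, it gives the
bound on the balance. For the welfare, add Propositions~\ref{prop:budget}
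and~\ref{prop:utility} and use \eqref{eq:account}. The energy terms cancel, and
$\gamma\E[A]\ge0$. \qed
\end{proof}

\begin{corollary}\label{cor:bb}
Let $\beta=L^{3/2}/\sqrt n$, and let $\kappa\in(0,1]$ satisfy
$\beta\le\kappa^2/36$. Run \mech{} with fee $\gamma=16\beta/\kappa$ in a sealed
$M$-small market with $\E[\OPT]\ge\kappa nM$. Then every equilibrium satisfies
\[
\E[\Bal]\ge0\qquad\text{and}\qquad
\E[W]\ge\big(1-18\beta/\kappa^2\big)\,\E[\OPT].
\]
\end{corollary}

\begin{proof}
We have $\gamma\le1$ and $R=\beta nM$. By Theorem~\ref{thm:main} the expected
loss is at most $10R+8R/\kappa\le18R/\kappa\le(18\beta/\kappa^2)\E[\OPT]$. In
particular $\E[W]\ge\kappa nM/2$, so $\gamma\E[W]\ge8R$. \qed
\end{proof}

\section{Conclusions and Future Work}

A queue of unproved tasks lets traders in different rounds compete with each
other. In a sealed market, \mech{} turns this into asymptotic efficiency in every
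equilibrium, provided that no coalition and no epoch is a large part of the whole
market. Its rate is optimal among prompt mechanisms up to a factor
$O(\log^{3/2}n)$. This confirms that carrying demand forward can remove the
inefficiency of thin rounds, although with a mechanism other than \proofee{}
(see Example~\ref{ex:rotate}).

\parhead{Future work}
The most useful extension would release proofs early without letting
far-sighted provers monitor each other. We also do not know whether the
logarithmic factor is needed, or whether all equilibria can be nearly efficient
when the operator may never run a deficit. Finally, our results say nothing about
a permanent cartel that owns a constant share of the market.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

\begin{proof}
For $\theta\ge0$ let $\Phi(\theta)=\min\{1,\rho\exp(\theta)\}$ and
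$\Psi(\theta)=\int_0^\theta\Phi$. Write $p_j=\Phi(\theta_j)$ for all $j\le n+1$.
Since $\Phi=1$ beyond $\ln(1/\rho)$,
\begin{equation}\label{eq:gap}
\theta-\Psi(\theta)\le\ln(1/\rho).
\end{equation}
Define
\[
D_{ij}=\Psi(\theta_i)-\Psi(\theta_j)-p_j(\theta_i-\theta_j)
=\int_{\theta_j}^{\theta_i}(\Phi(u)-p_j)\,du .
\]
Between $\theta_i$ and $\theta_j$ we have $0\le\Phi'\le\max\{p_i,p_j\}$ almost
everywhere. The integrand has constant sign and the integral is nonnegative, so
multiplying the integrand by $\Phi'/\max\{p_i,p_j\}$ cannot increase the
integral. Therefore
\begin{equation}\label{eq:bregman}
D_{ij}\ge\frac{(p_i-p_j)^2}{2\max\{p_i,p_j\}}\ge\frac{(p_i-p_j)^2}2 .
\end{equation}
In particular $\mathcal D=\sum_{j=1}^n\sum_{h\ge1}\pi_hD_{j+1-h,\,j+1}$ is at
least $\En/2$.

\parhead{Step 1: telescoping}
Let $(x_j)$ be a sequence with $x_j=0$ for $j\le1$. Since
$\sum_{h>m}\pi_h=1/(m+1)$, for every $k\ge1$ we have
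\begin{equation}\label{eq:tel}
\sum_{j=1}^{k-1}\Big(x_{j+1}-\sum_{h\ge1}\pi_hx_{j+1-h}\Big)
=\sum_{j=2}^k\frac{x_j}{k-j+1}=:I_k(x).
\end{equation}
Let $d_j=\theta_{j+1}-\sum_h\pi_h\theta_{j+1-h}$. By the definition of $D_{ij}$,
\[
p_{j+1}d_j=\sum_{h\ge1}\pi_h
\big(\Psi(\theta_{j+1})-\Psi(\theta_{j+1-h})+D_{j+1-h,\,j+1}\big).
\]
Summing and applying \eqref{eq:tel} gives
$\sum_{j=1}^np_{j+1}d_j=I_{n+1}(\Psi(\theta))+\mathcal D$. As all $\theta_j$ are
nonnegative, \eqref{eq:tel} also gives
$\sum_{j=a}^nd_j=I_{n+1}(\theta)-I_a(\theta)\le I_{n+1}(\theta)$. With
\eqref{eq:gap} we obtain
\begin{equation}\label{eq:step1}
\sum_{j=1}^np_{j+1}d_j-\sum_{j=a}^nd_j\ge\mathcal D-H_n\ln(1/\rho).
\end{equation}

\parhead{Step 2: the price floor}
By the update rule $d_j=g_j+r_j$, where
$0\le r_j\le\max\{0,-g_j\}\le\eps|X_j|/p_j$. If $r_j>0$, then $\theta_{j+1}=0$
and $p_{j+1}=\rho$. So \eqref{eq:step1} implies
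\begin{equation}\label{eq:step2}
\sum_{j=1}^np_{j+1}g_j-\sum_{j=a}^ng_j
\ge\mathcal D-H_n\ln(1/\rho)-\sum_{j=1}^n\frac{\rho\eps|X_j|}{p_j}.
\end{equation}

\parhead{Step 3: replacing $p_{j+1}$ by $p_j$}
Let $\Delta=|p_{j+1}-p_j|$. We claim that
\begin{equation}\label{eq:lag}
\Delta|g_j|\le\tfrac14D_{j,j+1}+4p_jg_j^2 .
\end{equation}
If $\Delta\le p_j$, then \eqref{eq:bregman} gives
$\frac14D_{j,j+1}\ge\Delta^2/(16p_j)$, and \eqref{eq:lag} follows from the
inequality of arithmetic and geometric means. If $\Delta>p_j$, then
$\max\{p_j,p_{j+1}\}\le2\Delta$, so $\frac14D_{j,j+1}\ge\Delta/16$. This suffices
because $|g_j|\le2\eps/\rho=1/16$.

Since $\pi_1=1/2$, the terms $\frac14D_{j,j+1}$ sum to at most $\mathcal D/2$.
Subtracting the sum of \eqref{eq:lag} from \eqref{eq:step2} leaves
$\mathcal D/2\ge\En/4$ and proves the lemma. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

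\begin{proof}
Let $\delta=1/(24\sqrt n)$ and $x_1=1/2$. Let $a_j,b_j$ be independent uniform
signs. Epoch $j$ is \emph{active} if $|x_j-1/2|\le1/4$. An inactive epoch is
empty and has $x_{j+1}=x_j$.

An active epoch has $M/2$ rounds, each with one task and one unit of capacity.
One coalition $U_j$ owns the tasks and another coalition $P_j$ owns the capacity.
Both are present only in this epoch. The value of each task, the cost of each
proof and the next level are
\[
f_j=x_j+\delta(5a_j+1),\quad c_j=x_j+\delta(5b_j-1),\quad
x_{j+1}=x_j+\tfrac52\delta(a_j+b_j).
\]
All of these lie in $[0,1]$. The signal of $U_j$ is $(x_j,a_j)$, and that of
$P_j$ is $(x_j,b_j)$. The market is $M$-small.

The sequence $x_j$ is a martingale with
$\E[(x_{n+1}-1/2)^2]\le\frac{25}2\delta^2n$. It is frozen from the first inactive
epoch on. By Chebyshev's inequality, some epoch is inactive with probability at
most $200\delta^2n<1/2$. So the expected number $n'$ of active epochs is at least
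$n/2$. In an active epoch $(f_j-c_j)/\delta$ is uniform on the list
$2,2,12,-8$, and hence
\begin{equation}\label{eq:lbopt}
\E[\OPT]=4\delta\cdot\tfrac M2\,n' .
\end{equation}

\parhead{Welfare}
Fix a prompt mechanism and an equilibrium. Let $y_j$ be the number of real tasks
admitted in epoch $j$ and $k_j$ the number of proofs computed. Both are at most
$M/2$, and both are zero in an inactive epoch. The fallback cost is at least
\[
\max\Big\{0,\sum_j(y_j-k_j)\Big\}\ \ge\ x_{n+1}\sum_j(y_j-k_j).
\]
The signs of later epochs are independent of everything up to the end of epoch
$j$. Therefore $\E[x_{n+1}(y_j-k_j)]=\E[x_{j+1}(y_j-k_j)]$. In an active epoch
$f_j-x_{j+1}=x_{j+1}-c_j=\delta G_j$, where $G_j=1+\frac52(a_j-b_j)$. Thus
\begin{equation}\label{eq:lbw}
\E[W]\le\delta\sum_j\E[G_j(y_j+k_j)].
\end{equation}

\parhead{Information rents}
The coalition $U_j$ may abstain when $a_j=-1$, so
$\E[u_{U_j}\mathbf 1_{a_j=-1}]\ge0$. When $a_j=1$ it may act as if $a_j=-1$.
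Nobody else has a signal about $a_j$ before the epoch ends, and by then its
payments are final. So this imitation reproduces the law of the admissions and
payments of the low type, with each task worth $10\delta$ more. The two types are
equally likely, and hence
\[
\E[u_{U_j}]\ge10\delta\,\E[y_j\mathbf 1_{a_j=-1}].
\]
In the same way $\E[u_{P_j}]\ge10\delta\,\E[k_j\mathbf 1_{b_j=1}]$.

\parhead{Combining the bounds}
By \eqref{eq:account}, $9W+\Bal=10W-\sum_Cu_C$. With \eqref{eq:lbw} this gives
\[
\E[9W+\Bal]\le10\delta\sum_j
\E\big[(G_j-\mathbf 1_{a_j=-1})y_j+(G_j-\mathbf 1_{b_j=1})k_j\big].
\]
Over the four sign patterns, each of the two coefficients takes the values
$1,6,0,-5$. Its positive part therefore has mean $7/4$, independently of whether
the epoch is active. So $\E[9W+\Bal]\le35\delta\cdot\frac M2n'$. Comparing with
\eqref{eq:lbopt},
\[
9\,\E[\OPT-W]-\E[\Bal]\ \ge\ \delta\cdot\tfrac M2\,n'\ \ge\ M\sqrt n/96 .
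\]
This proves the theorem. \qed
\end{proof}

\section{Efficiency Against the Best Schedule in Hindsight}\label{app:offline}

In general no online rule approaches the best schedule in hindsight, even without
incentives. Let each of the first $T/2$ rounds bring a task of value $1$ and a
unit of capacity of cost $1/2$. With probability $1/2$ every later round brings a
free unit of capacity, and otherwise all later rounds are empty. Hindsight earns
$3/4$ per task in expectation, and an online rule earns at most $1/2$. For
independent and identically distributed rounds, however, the two benchmarks are
close when epochs are long.

\begin{proposition}
Suppose that the task values and cost functions of the $T\ge2$ rounds are
independent and identically distributed across rounds, that each round has at
most $w$ units, and that each epoch has $\tau$ rounds. Let $\mathrm{OFF}$ be the
optimal welfare when any capacity may serve any task. Then
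$\E[\OPT]\ge\E[\mathrm{OFF}]-wT/\sqrt\tau$.
\end{proposition}

\begin{proof}
Among the solutions that attain $\mathrm{OFF}$ with equally many tasks and
proofs, choose one uniformly at random. Let $e_t$ be its number of tasks minus
its number of proofs in round $t$. The $e_t$ are exchangeable, sum to zero and
satisfy $|e_t|\le w$. Hence $\E[e_te_{t'}]\le0$ for $t\ne t'$, and their sum over
one epoch has second moment at most $\tau w^2$. Discard the excess tasks or
excess proofs in each epoch to obtain a plan. Discarding a task loses at most
$1$, and discarding a proof loses nothing. The expected loss is at most
$w\sqrt\tau$ in each of the $T/\tau$ epochs. \qed
\end{proof}

\end{document}
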